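\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{C^{1,1}_{\rm loc}}

\begin{document}

\title{Equilibrium HJB Equations for Time-Inconsistent Deterministic Linear Quadratic Control: Conditions for Uniqueness and a Smooth Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when the equilibrium HJB equation of a time-inconsistent deterministic linear-quadratic problem has only one solution. Peng and Wei (2023) state that solutions of class $C^2$ in the state are always unique. We disprove this with a scalar problem that has smooth data and a continuum of smooth solutions. In place of their statement we prove that, under their standing assumptions, uniqueness holds in the Gevrey class of order two, whereas it can fail in every Gevrey class of higher order. We also prove uniqueness among solutions that merely have a locally Lipschitz gradient, for smooth data satisfying a collinearity and a non-degeneracy condition. This covers scalar and isotropic regulators without affine terms under hyperbolic discounting, for which the linear equilibrium is the only locally Lipschitz one.
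\end{abstract}

\section{Introduction}

A decision maker whose preferences depend on the current date will in general wish to revise a plan that she once found optimal. Following \cite{strotz}, one treats her successive selves as the players of a game and looks for a feedback law from which none of them wants to deviate. In continuous time such equilibria are described by an HJB equation with a nonlocal term.\footnote{See \cite{el}, \cite{bm} and \cite{yong}.} The model makes a definite prediction only if this equation has a single solution.

For deterministic linear-quadratic (LQ) problems, \cite{cai} obtain uniqueness among linear equilibria and leave the case of general equilibria open. \citet[Theorem 4]{pw} state that the equilibrium HJB equation has at most one solution that is twice continuously differentiable in the state. Their argument aims to show that every such solution is quadratic.

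In this paper we show that this statement is false, and we prove two uniqueness theorems in its place. Neither needs a growth condition at infinity.
\begin{itemize}
\item[(i)] For smooth data satisfying the structural conditions (H3) and (H4) below, there is at most one solution with a locally Lipschitz gradient (Theorem \ref{ThLip}). No continuous second derivative is required. The conditions hold for the scalar and isotropic regulators of Corollary \ref{CorDisc} whenever the discount function $h$ satisfies $(\log h)''\neq0$. For these problems the linear equilibrium is the only locally Lipschitz one.
\item[(ii)] For all data allowed by \cite{pw}, in all dimensions, there is at most one solution of Gevrey order $2$ in the state (Theorem \ref{ThGev}).
\item[(iii)] The order $2$ is sharp. For every $\alpha>2$ there is a scalar LQ problem with $C^\infty$ data that has, besides its quadratic solution, a continuum of $C^\infty$ solutions of Gevrey order $\alpha$. They are bounded together with all their derivatives, and each gives an equilibrium (Theorem \ref{ThEx}).
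\end{itemize}

All three results start from an exact identity for the difference $W$ between a solution and the quadratic one. In the simplest case its linear part is $W_{tt}=cW_x$, the heat equation with time and space interchanged. Gevrey order two is classically attached to this Cauchy problem. For (i) we adapt the Carleman method for parabolic unique continuation \citep{mizohata,ss} to an equation with memory, a degenerate coefficient and a Lipschitz flow that depends on the solution. For (iii) we first choose the solution, on infinitely many intervals accumulating at the terminal time, and then read off a coefficient, as in the linear counterexample of \cite{plis}. Each frequency is created by the quadratic interaction of two higher ones. This mechanism has been used for other equations by \cite{christ} and \cite{cp}; see also \cite{metivier} for the failure of Holmgren's theorem in nonlinear problems. In our setting the memory term cancels every error exactly, so the example is explicit.

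Most uniqueness results for equilibrium HJB equations rely on noise. \cite{yong}, \cite{lp} and \cite{lmw1} treat non-degenerate diffusions. \cite{lmw2} allow degeneracy. They prove uniqueness when the diffusion is elliptic after division by a factor common to all the dynamics, and they give a criterion of Osgood type on near-optimal controls. They also find distinct classical solutions in a stochastic model with controlled covariance. Our example has no noise and is LQ. Earlier, \cite{ep} found multiple equilibria in a portfolio problem. In the deterministic case \cite{el} announce local existence for analytic data. The uniqueness theorem of \cite{hjz} concerns open loop equilibria, which are a different notion.

Section \ref{SecSet} formulates the problem. Section \ref{SecHJB} introduces the HJB equation and derives the identity for $W$. Section \ref{SecUn} proves the uniqueness theorems, Section \ref{SecEx} constructs the counterexample, and Section \ref{SecEnd} concludes.

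\section{Problem setting}\label{SecSet}

Fix $T>0$. For an initial pair $(t,x)\in[0,T]\times\R^n$ and a control $u\in L^2((t,T);\R^m)$, the state and the cost are
\begin{gather}
\dot y(s)=A(s)y(s)+B(s)u(s)+b(s),\qquad y(t)=x,\label{state}\\
J(t,x;u)=\int_t^TL(t,s,y(s),u(s))\,ds+\Phi(t,y(T)).\nonumber
\end{gather}
Here $\Phi(t,y)=\langle G(t)y+2g(t),y\rangle$ and
\[
L(t,s,y,u)=\langle Q(t,s)y+2q(t,s),y\rangle+\langle M(t,s)u+2S(t,s)y+2\rho(t,s),u\rangle .
\]
The following are the standing assumptions of \cite{pw}, regrouped.
\begin{itemize}
\item[(H0)] $A$ and $b$ are integrable and $B$ is square integrable on $(0,T)$.
\item[(H1)] $Q,S,M,q,\rho$ and their derivatives in the first variable are continuous on $[0,T]^2$, and $G,g$ are continuously differentiable.
\item[(H2)] $M$ is symmetric positive definite, and $Q,G$ are symmetric positive semi-definite.
\end{itemize}
They are in force throughout. Smooth means $C^\infty$. A subscript $t$ on a function of $(t,s)$ denotes the derivative in the first variable, and $C$ is a constant that may change from line to line.

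\begin{definition}[\cite{bm}]
A measurable feedback law $u(s,y)$ is admissible if (\ref{state}) has a unique solution under $u$ for every initial pair. It is an equilibrium if, in addition,
\[
\liminf_{\varepsilon\searrow0}\frac{J(t,x;u^{\varepsilon,v})-J(t,x;u)}{\varepsilon}\ge0,\qquad\forall (t,x,v)\in[0,T)\times\R^n\times\R^m,
\]
where $u^{\varepsilon,v}$ equals $v$ on $[t,t+\varepsilon)$ and equals the law $u$ afterwards.
\end{definition}

We use two regularity classes for functions $V$ on $[0,T]\times\R^n$. We write $V\in\Lip$ if $\nabla_xV(t,\cdot)$ is Lipschitz on each ball, uniformly in $t\in[0,T]$. We write $V\in\mathcal G^\alpha$ (Gevrey order $\alpha$) if $V$ is smooth in $x$ and on each ball
\[
|D_x^jV(t,x)|\le C^{j+1}(j!)^\alpha,\qquad j\ge0,\ t\in[0,T],
\]
with $C$ depending on the ball.

\section{The equilibrium HJB equation}\label{SecHJB}

\subsection{Solutions and equilibria}

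Given $V$, the function $v\mapsto\langle\nabla_xV(t,x),B(t)v\rangle+L(t,t,x,v)$ has the unique minimizer
\[
u_V(t,x)=-M^{-1}(t,t)\Big(\tfrac12B^\top(t)\nabla_xV(t,x)+S(t,t)x+\rho(t,t)\Big).
\]
The equilibrium HJB equation is
\begin{equation}\label{HJB}
V_t+\min_{v\in\R^m}\big\{\langle\nabla_xV,Ax+Bv+b\rangle+L(t,t,x,v)\big\}=R(t,x),\qquad V(T,x)=\Phi(T,x),
\end{equation}
where $R(t,x)$ is the cost of $u_V$ from $(t,x)$ computed with $L_t,\Phi_t$ in place of $L,\Phi$. It is understood in integral form.

\begin{definition}\label{DefSol}
Let $I\subset[0,T]$ be an interval containing $T$, and let $V$ and $\nabla_xV$ be continuous on $I\times\R^n$. Then $V$ is a solution of (\ref{HJB}) on $I$ if, for every $(t,x)\in I\times\R^n$, equation (\ref{state}) under the law $u_V$ has a solution $Y$ on $[t,T]$ with
\[
V(t,x)=J\big(t,x;u_V(\cdot,Y(\cdot))\big).
\]
When $I$ is not mentioned, $I=[0,T]$.
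\end{definition}

After a change in the order of integration, this is the integral equation in Definition 3 of \cite{pw}. We do not assume differentiability in $t$. The link with equilibria is the usual spike variation.

\begin{lemma}\label{LemEq}
Suppose that the data are smooth.
\begin{itemize}
\item[(i)] If $V$ is a smooth solution of (\ref{HJB}), then $u_V$ is an equilibrium.
\item[(ii)] If every $B(t)$ is invertible and $u$ is a locally Lipschitz equilibrium on $[0,T]\times\R^n$, then $V=J(\cdot,\cdot\,;u)$ is a solution in $\Lip$ and $u=u_V$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u$ be admissible and locally Lipschitz. Then $V=J(\cdot,\cdot\,;u)$ is locally Lipschitz, and the function $R$ formed with $u$ is continuous. The cost of following $u$ from $(s,y)$, evaluated at time $t$, is $V(s,y)-(s-t)R(t,x)+o(s-t)$ as $(s,y)\to(t,x)$. Apply this with $s=t+\varepsilon$ to the paths of $u^{\varepsilon,v}$ and $u$. Wherever $V$ is differentiable and $t<T$, we get
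\[
\lim_{\varepsilon\searrow0}\frac{J(t,x;u^{\varepsilon,v})-J(t,x;u)}{\varepsilon}
=\langle\nabla_xV,B(v-u(t,x))\rangle+L(t,t,x,v)-L(t,t,x,u(t,x)).
\]
This proves (i). In case (ii) it gives $u=u_V$ almost everywhere. As $B$ is invertible, $\nabla_xV$ agrees almost everywhere with a locally Lipschitz function. It therefore exists and agrees with that function everywhere.
\end{proof}

\subsection{The quadratic solution}

The next lemma is the local theory of the equilibrium Riccati equation; compare \cite{cai} and \citet[Proposition 1]{pw}.

\begin{lemma}\label{LemQ}
There is a unique maximal solution of the form
\[
\bar V(t,x)=\langle P(t)x,x\rangle+2\langle\varphi(t),x\rangle+\bar V(t,0),\qquad P=P^\top .
\]
Its interval $\bar I$ is either $[0,T]$, or an interval $(t_*,T]$ on which $(P,\varphi)$ is unbounded. If the data are smooth, so is $\bar V$.
\end{lemma}

\begin{proof}
A continuous pair $\Pi=(P,\varphi)$ defines an affine feedback law with square integrable coefficients. Its cost is quadratic in $x$, with a corresponding pair of coefficients $\mathcal T\Pi$. Quadratic solutions correspond to fixed points of $\mathcal T$. If $|\Pi_1|,|\Pi_2|\le r$, Gronwall's inequality gives
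\[
|\mathcal T\Pi_1(t)-\mathcal T\Pi_2(t)|\le C_r\int_t^T(1+|B(s)|^2)\,|\Pi_1(s)-\Pi_2(s)|\,ds,
\]
and $\mathcal T\Pi_i$ has a modulus of continuity depending only on $r$ and the data. Hence fixed points are unique, and a bounded fixed point on $(t_1,T]$ extends to $[t_1,T]$. By the contraction principle, a fixed point on $[t_1,T]$ with $0<t_1\le T$ extends to the left of $t_1$. For smooth data, $\mathcal T$ maps $C^j$ into $C^{j+1}$.
\end{proof}

\begin{remark}\label{RemI}
Suppose that a solution $V$ on $[0,T]$ agrees with $\bar V$ on every $[t_1,T]\subset\bar I$. Then $(P,\varphi)$ is bounded, so $\bar I=[0,T]$ and $V=\bar V$. It therefore suffices to prove uniqueness on a fixed interval $[t_1,T]\subset\bar I$.
\end{remark}

\subsection{An identity for the difference}

Put $\bar u=u_{\bar V}$ and $\bar f(s,y)=A(s)y+B(s)\bar u(s,y)+b(s)$. Let $\bar X(\cdot,a)$ be the trajectory of $\bar f$ with $\bar X(T,a)=a$. For $t\le s$, let $\Theta(t,s,y)$ be the cost of following $\bar u$ from $(s,y)$, computed with $L(t,\cdot)$ and $\Phi(t,\cdot)$. Define
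\begin{align*}
K(t,s,y)&=\tfrac12B^\top(s)\nabla_y\Theta(t,s,y)+M(t,s)\bar u(s,y)+S(t,s)y+\rho(t,s),\\
\beta(t,s,y)&=B(s)M^{-1}(s,s)K(t,s,y),\\
H(t,s)&=B(s)M^{-1}(s,s)M(t,s)M^{-1}(s,s)B^\top(s).
\end{align*}
Thus $2K$ is the marginal cost, to the self at time $t$, of the action taken at time $s$. It is affine in $y$, and $K(s,s,y)=0$ because $\Theta(s,s,\cdot)=\bar V(s,\cdot)$. By (H1), for $t_1\le t\le s\le T$,
\begin{equation}\label{bounds}
|\beta(t,s,y)|\le C(s-t)(1+|B(s)|^2)(1+|y|),\qquad |H(t,s)|\le C|B(s)|^2 .
\end{equation}

\begin{proposition}
Let $V$ be a solution, and put $W=\frac12(V-\bar V)$ and $p=\nabla_xW$. For $t\in\bar I$, the path $Y$ in Definition \ref{DefSol} is a trajectory of $f(s,y)=\bar f(s,y)-H(s,s)p(s,y)$, and
\begin{equation}\label{W}
W(t,x)=\int_t^T\Big[\tfrac12\langle H(t,s)p,p\rangle-\langle\beta(t,s,Y(s)),p\rangle\Big]ds,\qquad p=p(s,Y(s)).
\end{equation}
\end{proposition}

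\begin{proof}
We have $u_V=\bar u+v$ with $v=-M^{-1}(s,s)B^\top(s)p$, which gives the first claim. Since $\Theta_s+\langle\nabla_y\Theta,\bar f\rangle+L(t,s,y,\bar u)=0$,
\[
\frac{d}{ds}\Theta(t,s,Y(s))+L(t,s,Y,\bar u+v)=2\langle K(t,s,Y),v\rangle+\langle M(t,s)v,v\rangle .
\]
The integral of the left side over $[t,T]$ is $V(t,x)-\bar V(t,x)$.
\end{proof}

\section{Uniqueness of the solutions}\label{SecUn}

Our first theorem uses two further assumptions. The first says that $\beta$ is collinear with a vector field carried by the flow of $\bar f$. The second is a non-degeneracy condition.
\begin{itemize}
\item[(H3)] The data are smooth, and $\beta(t,s,x)=k(t,s)\xi(s,x)$ for $t\le s$ in $\bar I$, where $k$ is a smooth scalar function and $\xi$ is a smooth vector field with $\xi_s+\xi_x\bar f=\bar f_x\xi$.
\item[(H4)] The function $c(s)=k_t(s,s)$ has no zero in $\bar I\setminus\{T\}$. For each $t_1\in\bar I$ there is $C$ such that $|k_{tt}(t,s)|\le C|c(s)|$ and $\dot c(s)/c(s)\le C$ for $t_1\le t\le s<T$.
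\end{itemize}
For smooth data with $b,q,\rho,g$ equal to zero, (H3) holds with $\xi=x$ if $n=1$, and also if all the matrices are multiples of the identity. Condition (H4) is automatic if $c$ has no zero in $\bar I$. We allow $c(T)=0$ because this happens under discounting. Changing the signs of $k$ and $\xi$ if necessary, we assume that $c(s)>0$ for $s<T$.

\subsection{A differential inequality}

In this subsection and the next, (H3) and (H4) hold and $V\in\Lip$ is a solution. Let $X(\cdot,a)$ be the maximal backward trajectory of $f$ with $X(T,a)=a$. Fix $a_0\in\R^n$ and $0<r<T-t_1$, and set
\[
\psi(t,a)=T-t+|a-a_0|^2,\qquad\Omega_r=\{(t,a):t\le T,\ \psi(t,a)\le r\}.
\]
Suppose that $X$ is defined on $\Omega_r$. The map $(t,a)\mapsto(t,X(t,a))$ is then bi-Lipschitz, and we use it to identify $\Omega_r$ with its image. Put
\[
D=\partial_t+f\cdot\nabla_x,\qquad Z=\xi\cdot\nabla_x .
\]
Then $D$ is differentiation in $t$ at fixed $a$, and $D\psi=-1$. Integrals in $s$ below are taken at fixed $a$.

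\begin{lemma}
Almost everywhere in $\Omega_r$,
\begin{gather}
|D^2p-cZp|\le C(|p|+|Dp|)+C\int_t^T\big(|cZp|+|p|\big)\,ds,\label{DI}\\
|p|+|Dp|\le C(T-t)c(t),\qquad|D^2p|\le Cc(t).\label{small}
\end{gather}
\end{lemma}

\begin{proof}
The matrix $p_x$ exists almost everywhere and is bounded and symmetric. The matrix $F=\partial X/\partial a$ satisfies $DF=f_xF$ and $F(T)=I$, so $F$ and $F^{-1}$ are bounded. Differentiating (\ref{W}) in $a$ gives
\[
F^\top p=\int_t^TF^\top\big[p_x(H(t,s)p-\beta)-\beta_x^\top p\big]ds .
\]
For almost every $a$ this holds for all $t$, by continuity in $t$. The right side is Lipschitz in $t$, uniformly in $a$, and hence so is $p$.

Differentiate in $t$ and use $\beta(t,t,\cdot)=0$. The term $-F^\top p_xH(t,t)p$ appears on both sides and cancels, leaving
\[
F^\top\big(Dp+\bar f_x^\top p\big)=\int_t^TF^\top\big[p_x(H_tp-\beta_t)-\beta_{tx}^\top p\big]ds .
\]
So $Dp$ is also Lipschitz in $t$, and $p=Dp=0$ at $t=T$. Differentiate once more. We have $p_x\beta_t=cZp$ at $s=t$, and $|p_x\beta_{tt}|\le C|cZp|$ under the integral by (H4). Apart from $D^2p$, every other term is a bounded multiple of $p$ or $Dp$, or the integral of a bounded multiple of $p$. This proves (\ref{DI}).

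By (H4), $c(s)\le Cc(t)$ for $s\ge t$. As $Zp$ is bounded, (\ref{DI}) and Gronwall's inequality give $|p|+|Dp|\le C\int_t^Tc(s)ds$, and (\ref{small}) follows.
\end{proof}

\subsection{A Carleman estimate}

\begin{proposition}\label{PropC}
If $X$ is defined on $\Omega_r$, then $p=0$ on $\Omega_r$.
\end{proposition}

\begin{proof}
Fix $0<r'<r$. Let $\eta$ be a smooth function of $\psi$ with values in $[0,1]$, equal to $1$ for $\psi\le r'$ and to $0$ near $\psi=r$. For $\nu\ge1$ and $\lambda\ge e^{\nu r}$ put
\[
\phi=\frac\lambda\nu\big(e^{-\nu\psi}-e^{-\nu r'}\big),\qquad\ell=D\phi=\lambda e^{-\nu\psi}\ge1,\qquad\tilde p=\eta p,\qquad z=e^\phi\tilde p .
\]
Note that $D\ell=\nu\ell$, and that $\phi\le0$ outside $\Omega_{r'}$. Unmarked integrals are over $\Omega_r$ with respect to $dx\,dt$. We use the inner product $(v,w)=\int c^{-1}\langle v,w\rangle$ and its norm $\|\cdot\|$. All norms below are finite by (\ref{small}). A direct computation gives
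\begin{equation}\label{conj}
e^\phi(D^2-cZ)\tilde p=\mathcal Sz-\mathcal Az-(\nu+cZ\psi)\ell z,
\end{equation}
where $\mathcal Sz=D^2z+\ell^2z$ and $\mathcal Az=2\ell Dz+cZz$.

\emph{Step 1: an integration by parts.} We claim that
\begin{equation}\label{ibp}
\int\langle D^2z,Zz\rangle=-\int\langle Dz,[D,Z]z\rangle-\int\dv f\,\langle Dz,Zz\rangle+\frac12\int\dv\xi\,|Dz|^2 .
\end{equation}
The fields $f,\xi$ are Lipschitz in $(t,x)$ on $\Omega_r$. Extend them to Lipschitz fields on $\R^{1+n}$, and extend $z$ by zero. Since $D\det F=\dv f\det F$ and $z=Dz=0$ at $t=T$, the derivatives $Dz$ and $D^2z$ along trajectories are also derivatives in the sense of distributions. For smooth compactly supported $y$,
\[
\int\langle Dy+y\dv f,Zz\rangle-\int\langle Zy+y\dv\xi,Dz\rangle=-\int\langle y,[D,Z]z\rangle .
\]
This is clear for smooth $z$, and it extends to our Lipschitz $z$ by approximation in $H^1$.

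Let $J_\varepsilon$ be an even mollifier in $(t,x)$. By Friedrichs' lemma \citep[Lemma 17.1.5]{hormander}, the commutator of a mollifier with a Lipschitz vector field is uniformly bounded on $L^2$ and tends to zero strongly. Take $y=J_\varepsilon^2Dz$. Then $Dy\to D^2z$ in $L^2$, and
\[
\int\langle Zy,Dz\rangle=\int_{\R^{1+n}}\langle ZJ_\varepsilon Dz,J_\varepsilon Dz\rangle+o(1)\longrightarrow-\frac12\int\dv\xi\,|Dz|^2 .
\]
This proves (\ref{ibp}).

\emph{Step 2: the commutator.} In this step the constants do not depend on $\nu$ or $\lambda$. By (H3),
\[
[D,Z]=(D\xi-Zf)\cdot\nabla_x=\big(H(t,t)Zp-\xi_xH(t,t)p\big)\cdot\nabla_x .
\]
The point is that $p$ is differentiated here only in the direction $Z$. Since $p_x$ is bounded and $e^\phi|\nabla_x\eta||p|\le Cc$, we have
\[
|\nabla_xz|\le C(\ell|z|+e^\phi\eta+c),\qquad e^\phi\eta\,(|p|+|Zp|)\le C(|Zz|+\ell|z|+c).
\]
As $p$ and $Zp$ are bounded, it follows that $|[D,Z]z|\le C(|Zz|+\ell|z|+c)$. Insert this in (\ref{ibp}), and use $c|Zz|\le|\mathcal Az|+2\ell|Dz|$ and $c\le C$. We obtain
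\begin{equation}\label{cross}
\Big|\int\langle D^2z,Zz\rangle\Big|\le\frac14\|\mathcal Az\|^2+C_0\big(\|\ell^{1/2}Dz\|^2+\|\ell^{1/2}z\|^2+1\big).
\end{equation}

\emph{Step 3: the estimate.} Integration by parts gives
\begin{align*}
-(\mathcal Sz,\mathcal Az)={}&\int\frac\ell c\Big(\nu-\frac{\dot c}c+\dv f\Big)|Dz|^2+\int\frac{\ell^3}c\Big(3\nu-\frac{\dot c}c+\dv f\Big)|z|^2\\
&+\frac12\int\dv(\ell^2\xi)\,|z|^2-\int\langle D^2z,Zz\rangle .
\end{align*}
There is no boundary term at $t=T$, by (\ref{small}). Using (H4), fix $\nu$ so that $\nu-\dot c/c+\dv f\ge C_0+1$. From now on constants may depend on $\nu$ but not on $\lambda$. Then $\ell$ is comparable with $\lambda$, and $|\dv(\ell^2\xi)|\le C\lambda^2$. For large $\lambda$, (\ref{cross}) yields
\begin{align*}
\|\mathcal Sz-\mathcal Az\|^2&\ge\|\mathcal Az\|^2-2(\mathcal Sz,\mathcal Az)\\
&\ge\tfrac12\|\mathcal Az\|^2+\|\ell^{1/2}Dz\|^2+\|\ell^{3/2}z\|^2-2C_0 .
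\end{align*}
We have $e^\phi D\tilde p=Dz-\ell z$ and $e^\phi cZ\tilde p=\mathcal Az-2\ell Dz+c\ell(Z\psi)z$. Together with (\ref{conj}), this gives, for large $\lambda$,
\begin{equation}\label{carl}
\lambda^{-1}\|e^\phi cZ\tilde p\|^2+\lambda\|e^\phi D\tilde p\|^2+\lambda^3\|e^\phi\tilde p\|^2\le C\|e^\phi(D^2-cZ)\tilde p\|^2+C .
\end{equation}

\emph{Step 4: the memory term.} For $s\ge t$ and fixed $a$, we have $\phi(s)-\phi(t)\ge\lambda e^{-\nu r}(s-t)$ and $c(s)\le Cc(t)$. Also $\det F$ is bounded above and below. Young's convolution inequality therefore gives
\[
\Big\|e^\phi\int_t^T|v|\,ds\Big\|\le C\lambda^{-1}\|e^\phi v\|
\]
for any $v$. On $\Omega_{r'}$, inequality (\ref{DI}) holds with $\tilde p$ in place of $p$, because $\psi$ decreases along trajectories. On $\Omega_r\setminus\Omega_{r'}$ we have $|e^\phi(D^2-cZ)\tilde p|\le Cc$ by (\ref{small}). So the right side of (\ref{carl}) is at most
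\[
C\big(\|e^\phi\tilde p\|^2+\|e^\phi D\tilde p\|^2+\lambda^{-2}\|e^\phi cZ\tilde p\|^2+1\big).
\]
For large $\lambda$ we conclude that $\lambda^3\|e^\phi\tilde p\|^2\le C$. Since $\phi\ge0$ on $\Omega_{r'}$, letting $\lambda\to\infty$ gives $p=0$ there. Finally let $r'\uparrow r$.
\end{proof}

\subsection{Uniqueness among solutions with a Lipschitz gradient}

\begin{theorem}\label{ThLip}
Suppose that (H0)--(H4) hold. If $V\in\Lip$ is a solution of (\ref{HJB}), then $\bar I=[0,T]$ and $V=\bar V$.
\end{theorem}

\begin{proof}
Fix $t_1\in\bar I$ with $t_1<T$, and $a_0\in\R^n$. The domain of the flow $X$ is relatively open. Hence the numbers $r\in(0,T-t_1)$ for which $X$ is defined on $\Omega_r$ form a non-empty interval $(0,r_*)$. For such $r$, Proposition \ref{PropC} gives $p=0$, and so $X=\bar X$, on $\Omega_r$. By continuity $p(t,\bar X(t,a))=0$ on $\Omega_{r_*}$. Thus $\bar X$ is a flow of $f$ on $\Omega_{r_*}$, which forces $r_*=T-t_1$.

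In particular $p(t,\bar X(t,a_0))=0$ for $t_1\le t\le T$. Since $a_0$ is arbitrary and $\bar X(t,\cdot)$ is onto, $p=0$ on $[t_1,T]\times\R^n$. Now (\ref{W}) gives $W=0$, and Remark \ref{RemI} applies.
\end{proof}

We apply this to the discounted regulator, with $m=n\ge1$:
\begin{equation}\label{reg}
\begin{gathered}
\dot y=A_0(s)y+B_0(s)u,\\
J(t,x;u)=\int_t^Th(s-t)\big(Q_0(s)|y|^2+M_0(s)|u|^2\big)ds+h(T-t)G_0|y(T)|^2 .
\end{gathered}
\end{equation}

\begin{corollary}\label{CorDisc}
Let $A_0,B_0,Q_0,M_0$ be smooth scalar functions with $B_0\ne0$, $M_0>0$ and $Q_0\ge0$ on $[0,T]$. Let $G_0\ge0$ and $G_0+Q_0(T)>0$. Let $h$ be smooth and positive, with $h(0)=1$ and with $(\log h)''$ nowhere zero on $[0,T]$. Then the equilibrium HJB equation of (\ref{reg}) has exactly one solution in $\Lip$. Moreover, (\ref{reg}) has exactly one locally Lipschitz equilibrium, and it is linear.
\end{corollary}

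The condition on $h$ holds for $h(r)=(1+\mu r)^{-\delta}$ with $\mu,\delta>0$, and for every finite mixture of at least two distinct exponentials. The horizon $T$ is arbitrary.

\medskip
\begin{proof}
The map $\mathcal T$ of Lemma \ref{LemQ} preserves multiples of the identity. So $\bar V=P(t)|x|^2$ with $P$ scalar, and $\bar f$ has a scalar fundamental solution $E(r,s)>0$. With $l=Q_0+B_0^2P^2/M_0$ we have $\Theta=\theta(t,s)|y|^2$, where
\[
\theta(t,s)=\int_s^Th(r-t)\,l(r)E(r,s)^2dr+h(T-t)G_0E(T,s)^2 .
\]
Thus $P(t)=\theta(t,t)\ge0$ and $|\theta_t|\le\max|\dot h/h|\,\theta$. It follows that
\[
-\dot P=2A_0P+Q_0-B_0^2P^2/M_0-\theta_t(t,t)\le C(1+P).
\]
Hence $P$ is bounded and $\bar I=[0,T]$.

Put $\Delta(\tau,\sigma)=h(\tau+\sigma)-h(\tau)h(\sigma)$. Since $K=B_0[\theta(t,s)-h(s-t)\theta(s,s)]y$, condition (H3) holds with $\xi=x$ and
\[
k(t,s)=\frac{B_0^2(s)}{M_0(s)}\Big[\int_s^T\Delta(s-t,r-s)\,l(r)E(r,s)^2dr+\Delta(s-t,T-s)G_0E(T,s)^2\Big].
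\]
The derivative $\Delta_\tau(0,\sigma)=h(\sigma)\int_0^\sigma(\log h)''$ has a fixed sign, and its modulus is comparable with $\sigma$. Also $|\Delta_{\tau\tau}(\tau,\sigma)|\le C\sigma$, because $\Delta(\tau,0)=0$. Therefore $|k_{tt}(t,s)|\le C|c(s)|$. Moreover $|c(s)|$ is comparable with $(T-s)^j$, where $j=1$ if $G_0>0$ and $j=2$ otherwise. So $c$ is $(T-s)^j$ times a smooth function without zeros, and $\dot c/c$ is bounded above. This proves (H4). Theorem \ref{ThLip} and Lemma \ref{LemEq} give the conclusions.
\end{proof}

\subsection{Uniqueness for general data}

\begin{theorem}\label{ThGev}
Suppose that (H0)--(H2) hold. If $V\in\mathcal G^2$ is a solution of (\ref{HJB}), then $\bar I=[0,T]$ and $V=\bar V$.
\end{theorem}

\begin{proof}
We work on $[t_1,T]\subset\bar I$, in the variables $(\tau,a)$ given by $x=\bar X(t,a)$ and $\tau=\int_t^T(1+|B|^2)ds$. As $\bar X$ is affine in $a$, the function $W(\tau,a)$ is of class $\mathcal G^2$. The trajectory of $f$ from $(\tau,a)$ becomes a path $a(\sigma)$, $0\le\sigma\le\tau$, with $|a'|\le C|\nabla W|$. By (\ref{bounds}) and (\ref{W}),
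\begin{equation}\label{Wa}
W(\tau,a)=\int_0^\tau\mathcal F(\tau,\sigma,a(\sigma))\,d\sigma,\qquad|\mathcal F|\le C\big[(\tau-\sigma)|\nabla W|+|\nabla W|^2\big].
\end{equation}
The bound holds on bounded sets, with $\nabla W$ evaluated at $(\sigma,a(\sigma))$. On such sets $\mathcal F$ and the velocity field are also uniformly Lipschitz in $a$.

Suppose that $W\not\equiv0$. Let $r$ be the minimum of $\tau+|a|^2$ on the support of $W$, and put $\theta=\tau+|a|^2-r$. Then $W$ and $\nabla W$ vanish where $\theta\le0$. By continuity there is $\varepsilon\in(0,1)$ such that $d\theta/d\sigma\ge\frac12$ along paths in $\{\theta\le2\varepsilon\}$. Let $w_0(y)$ and $w_1(y)$ be the maxima of $|W|$ and $|\nabla W|$ on $\{\theta\le y\}$.

For $y<2\varepsilon$, a path starting in $\{\theta\le y\}$ satisfies $\theta\le y-(\tau-\sigma)/2$ at time $\sigma$. So the integrand in (\ref{Wa}) vanishes for $\tau-\sigma>2y$, and comparing paths from nearby points gives $w_1(y)\le Cy$. We also get
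\begin{equation}\label{w0}
w_0(y)\le C\int_0^y\big[(y-z)w_1(z)+w_1(z)^2\big]dz,\qquad0\le y\le\varepsilon .
\end{equation}
In particular $w_0(y)\le Cy^3$.

Let $j\ge3$ and $0<z\le\varepsilon/2$. Take a segment in $a$ of half-length $\delta=c_0z/j$, centred at a point of $\{\theta\le z\}$. If $c_0$ is small, independently of $j$ and $z$, then $\theta\le(1+1/j)z$ on the segment. There $W$ differs from its Taylor polynomial of degree $j-1$ by at most $C^{j+1}j!\,\delta^j\le z^j/j^3$, again for small $c_0$. Bernstein's inequality states that $|\pi'(0)|\le(j/\delta)\max_{[-\delta,\delta]}|\pi|$ for polynomials $\pi$ of degree at most $j$. Hence
\begin{equation}\label{w1}
w_1(z)\le\frac{j^2}{c_0z}\Big[w_0\big((1+1/j)z\big)+\frac{z^j}{j^3}\Big].
\end{equation}

We claim that, for a large constant $\Lambda\ge6/\varepsilon$,
\begin{equation}\label{ind}
w_0(y)\le\Lambda^{j-2}y^j/j^3,\qquad0\le y\le\varepsilon,\ j\ge3 .
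\end{equation}
This holds for $j=3$. Assume it for $j$. If $\Lambda y\ge(1+1/j)^3$, the bound for $j+1$ follows at once from that for $j$. Otherwise $y\le\varepsilon/2$, and (\ref{w1}) gives $w_1(z)\le C\Lambda^{j-2}z^{j-1}/j$ for $z\le y$. Since $(\Lambda y)^{j-2}\le e^3$, inequality (\ref{w0}) gives
\[
w_0(y)\le C\,\frac{\Lambda^{j-2}y^{j+1}}{j^3}\big[1+(\Lambda y)^{j-2}\big]\le C_1\frac{\Lambda^{j-2}y^{j+1}}{(j+1)^3},
\]
with $C_1$ independent of $j$ and $\Lambda$. Taking $\Lambda\ge C_1$ proves (\ref{ind}).

Letting $j\to\infty$ shows that $W=0$ on $\{\theta\le1/\Lambda\}$, which contradicts the choice of $r$. So $W=0$, and Remark \ref{RemI} applies.
\end{proof}

\section{Non-uniqueness of smooth solutions}\label{SecEx}

We now consider the scalar problem
\begin{equation}\label{ex}
\dot y=u,\qquad J(t,x;u)=\int_t^T\big[u(s)^2+2\rho(t,s)u(s)\big]ds,\qquad\rho(t,t)=0,
\end{equation}
with $\rho$ smooth. It satisfies (H0)--(H2). Here $u_V=-\frac12V_x$ and $\bar V=0$.

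\subsection{An equation for the trajectories}

\begin{lemma}\label{LemU}
Let $\kappa\in C^\infty([0,T]^2)$, and let $U\in C^\infty([0,T]\times\R)$ be $2\pi$-periodic in its second variable $a$. Suppose that $|U_a|\le\frac12$, that $U=U_\tau=0$ at $\tau=0$, and that
\begin{equation}\label{U}
U_{\tau\tau}(1+U_a)=\int_0^\tau\kappa(\tau,\sigma)\,U_{\sigma a}(\sigma,a)\,d\sigma .
\end{equation}
Define $\rho(T-\tau,T-\sigma)=-\int_\sigma^\tau\kappa(r,\sigma)dr$. Then the equilibrium HJB equation of (\ref{ex}) has a smooth solution $V$, $2\pi$-periodic in $x$, with
\begin{equation}\label{Vx}
V_x\big(T-\tau,a+U(\tau,a)\big)=2U_\tau(\tau,a).
\end{equation}
\end{lemma}

\begin{proof}
The map $a\mapsto a+U(\tau,a)$ is a diffeomorphism of $\R$. Define $V$ as the cost of the path $Y(s)=a+U(T-s,a)$:
\[
V(T-\tau,a+U(\tau,a))=\mathcal V(\tau,a):=\int_0^\tau\big[U_\sigma^2-2\rho(T-\tau,T-\sigma)U_\sigma\big]d\sigma .
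\]
By (\ref{U}),
\[
\mathcal V_{a\tau}=2U_\tau U_{\tau a}+2\int_0^\tau\kappa\,U_{\sigma a}\,d\sigma=\partial_\tau\big[2U_\tau(1+U_a)\big].
\]
Hence $\mathcal V_a=2U_\tau(1+U_a)$, which is (\ref{Vx}). So $\dot Y=-\frac12V_x(s,Y)$, and Definition \ref{DefSol} is satisfied.
\end{proof}

\subsection{Auxiliary functions}

Fix real functions $\zeta,\chi\in C_c^\infty((0,\frac12))$ with $\int(\zeta')^2=1$, $\chi\ge0$, and $\chi=1$ near the support of $\zeta$. Put $\tilde\zeta=\zeta(\cdot-\frac12)$. Fix also a smooth real function $\vartheta$ that equals $0$ near $(-\infty,0]$ and $1$ near $[1,\infty)$.

\begin{lemma}\label{LemAmp}
For every $\mathcal R\ge1$ there is $\Lambda\in(0,C(1+\log\mathcal R)]$ such that the solution on $\R$ of
\[
y''=i\Lambda^2\chi y,\qquad y(0)=1,\quad y'(0)=0,
\]
satisfies $|y'(1)|=\mathcal R$, and $|y|\le1+\mathcal R$ on $[0,1]$.
\end{lemma}

\begin{proof}
Since $(\bar yy')'=|y'|^2+i\Lambda^2\chi|y|^2$, the number $\bar yy'$ stays in the closed first quadrant. Hence $|y|$ is non-decreasing and at least $1$. It is convex, because $|y|\,|y|''=|y'|^2-(|y|')^2\ge0$. So $|y(1)|\le1+|y'(1)|$.

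On an interval $[r_0,r_0+d]$ where $\chi=1$, write $y=\mu_+e^{\mu(r-r_0)}+\mu_-e^{-\mu(r-r_0)}$ with $\mu=\Lambda e^{i\pi/4}$. Then $2\mu_\pm=y(r_0)(1\pm v)$, where $v=y'(r_0)/(\mu y(r_0))$ has non-negative real part. Thus $|\mu_+|\ge\max\{\frac12,|\mu_-|\}$, and
\[
1+|y'(1)|\ge|y(r_0+d)|\ge\tfrac12\big(e^{\Lambda d/\sqrt2}-1\big).
\]
Since $y'(1)=0$ when $\Lambda=0$, the intermediate value theorem gives the result.
\end{proof}

\subsection{The counterexample}

\begin{theorem}\label{ThEx}
Let $T>0$ and $\alpha>2$. There is $\rho\in C^\infty([0,T]^2)$ with $\rho(t,t)=0$ such that the equilibrium HJB equation of (\ref{ex}) has, besides $\bar V=0$, a solution
\[
V\in C^\infty([0,T]\times\R)\cap\mathcal G^\alpha
\]
that is $2\pi$-periodic in $x$ and has $V_x\not\equiv0$. The translates $V(t,x+x_0)$ give a continuum of solutions and a continuum of bounded smooth equilibria. For any given $j$, the $C^j$ norm of $\rho$ can be made arbitrarily small.
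\end{theorem}

\begin{proof}
We solve (\ref{U}). Each frequency $N$ receives its own time interval. There it is created from the frequencies $3N$ and $4N$, amplified, and switched off. The harmonics produced on the way are matched by the memory term, using intervals closer to $\tau=0$.

\emph{Step 1: frequencies and intervals.} Put $\gamma=1/\alpha<\frac12$ and let $N_0$ be large. Let $\mathcal N=\{N_1<N_2<\cdots\}$ be the set of integers greater than $N_0$ with no prime factor above $7$. It is closed under multiplication by $2,\dots,8$, and $l\le(1+\log_2N_l)^4$. To $N=N_l$ we assign
\[
I_N=\Big[\frac T{l+1},\frac Tl\Big],\qquad h_N=\frac{|I_N|}6,\qquad r=\frac1{h_N}\Big(\tau-\frac T{l+1}\Big)\in[0,6].
\]
Then $h_N^{-1}\le C(\log N)^8$, and $I_{jN}$ lies to the left of $I_N$ for $2\le j\le8$. The constants below do not depend on $N$ or $N_0$. In bounds for derivatives they may depend on the order of the derivative, except in the last display of Step 6.

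\emph{Step 2: the oscillating part of $U$.} Let $y$ and $\Lambda\le CN^\gamma$ be given by Lemma \ref{LemAmp} with $\mathcal R=e^{5N^\gamma}$. Note that $y=1$ on $(-\infty,0]$ and that $y$ is affine on $[\frac12,\infty)$. Put
\[
\delta=e^{-3N^\gamma},\qquad\epsilon=2N\delta^2,\qquad d_N=i\epsilon y'(1),\qquad\text{so that}\quad|d_N|=2Ne^{-N^\gamma}.
\]
For $w\in\mathbb C$ write $\mathbf e_N(w)=\im(we^{iNa})$. On $I_N$ define
\begin{align*}
z(r)&=\epsilon\zeta(r)+i\epsilon\,y(r-2)\big(\vartheta(r-1)-\vartheta(r-5)\big)+id_N\zeta(r-4),\\
U^0(\tau,a)&=\mathbf e_N(z(r))+\delta\big[(\zeta+\tilde\zeta)(r)\sin3Na+\chi(r)\sin4Na\big].
\end{align*}
This function vanishes near the ends of $I_N$. By Lemma \ref{LemAmp} and the equation for $y$, each derivative of $U^0$ is $O(N^Ce^{-N^\gamma})$ on $I_N$, and is $O(N^Ce^{-3N^\gamma})$ where $r\le1$. Hence $U^0$ extends smoothly to $[0,T]\times\R$ and vanishes to infinite order at $\tau=0$.

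\emph{Step 3: the left side of (\ref{U}).} On $I_N$,
\[
U^0_{\tau\tau}(1+U^0_a)=F_0(\tau)+\sum_{j=1}^8\mathbf e_{jN}(F_j(\tau)),
\]
where the $F_j$ are smooth and vanish near the ends of $I_N$, and $F_0$ is real. For $r\le1$, the product $U^0_{\tau\tau}U^0_a$ contributes to the frequency $N$ only through the pair $3N,4N$. Thus
\begin{equation}\label{seed}
h_N^2F_1=\epsilon\zeta''+\frac{N\delta^2}2\big[3\chi''(\zeta+\tilde\zeta)-4\chi(\zeta+\tilde\zeta)''\big]=(\epsilon-2N\delta^2)\zeta''=0,\qquad r\le1 .
\end{equation}
So the frequency $N$ appears in $U^0$ without being forced. For $r\ge1$ it is the only frequency in $U^0$. There $F_3=\dots=F_8=0$ and $h_N^2F_1=z''$. In particular,
\begin{equation}\label{F1}
h_N^2F_1=\begin{cases}i\epsilon\vartheta''(r-1)+i\Lambda^2\chi(r-2)z(r),&1\le r\le4,\\ id_N\zeta''(r-4),&4\le r\le5.\end{cases}
\end{equation}
For $r\ge4$ each $r$-derivative of $z/d_N$ is bounded, since $|y(1)|\le2|y'(1)|$.

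Now let $2\le j\le8$. For $r\le1$, each derivative of $F_j$ is $O(N^Ce^{-3N^\gamma})$, while $|d_{jN}|\ge e^{-\sqrt8N^\gamma}$. For $r\ge1$, each derivative of $F_2$ is $O(N^Ce^{-2N^\gamma})$, while $|d_{2N}|\ge e^{-\sqrt2N^\gamma}$. Consequently
\begin{equation}\label{harm}
\text{each derivative of }F_0\text{ and of }F_j/d_{jN}\ (2\le j\le8)\text{ is }O(e^{-N^\gamma/10})\text{ on }I_N .
\end{equation}

\emph{Step 4: the right side of (\ref{U}).} Regard
\[
\omega_{N,0}=\zeta'(r)-\tilde\zeta'(r),\qquad\omega_{N,1}=\vartheta'(r-3),\qquad\omega_{N,2}=\zeta'(r-4)
\]
as functions of $\sigma\in I_N$, extended by zero. The function $\zeta'-\tilde\zeta'$ is orthogonal to $(\zeta+\tilde\zeta)'$ and to $\chi'$. Also $z'=d_N$ on $[3,4]$, and $z'=d_N+id_N\zeta'(r-4)$ on $[4,5]$. Hence
\begin{equation}\label{read}
\int\omega_{N,j}\,U^0_{\sigma a}\,d\sigma=\begin{cases}N\mathbf e_N(i\epsilon),&j=0,\\ N\mathbf e_N(id_N),&j=1,\\ N\mathbf e_N(-d_N),&j=2.\end{cases}
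\end{equation}
For $w\in\mathbb C$, the real function
\[
\mathcal K_N[w]=\frac1N\Big(\im\frac w{d_N}\;\omega_{N,1}-\re\frac w{d_N}\;\omega_{N,2}\Big)
\]
therefore satisfies $\int\mathcal K_N[w]\,U^0_{\sigma a}\,d\sigma=\mathbf e_N(w)$. For $\tau\in I_N$, with $r=r(\tau)$, and $\sigma\in[0,T]$, define
\begin{align*}
\kappa^0(\tau,\sigma)={}&\frac{\vartheta''(r-1)\,\omega_{N,0}(\sigma)+\Lambda^2\chi(r-2)}{Nh_N^2}+\mathbf 1_{\{r\ge4\}}\,\mathcal K_N[F_1(\tau)](\sigma)\\
&+\sum_{j=2}^8\mathcal K_{jN}[F_j(\tau)](\sigma).
\end{align*}
Every function $\omega$ that occurs here with a non-zero coefficient is supported in $\sigma<\tau$. For $4\le r\le5$ this is because $F_1/d_N$ is imaginary, so that $\omega_{N,2}$ does not occur. For the term that is constant in $\sigma$, we use $\int_0^\tau U^0_{\sigma a}d\sigma=U^0_a(\tau,a)$, which equals $N\mathbf e_N(iz(r))$ when $r\ge1$. By (\ref{seed}), (\ref{F1}) and (\ref{read}),
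\begin{equation}\label{U0}
U^0_{\tau\tau}(1+U^0_a)=F_0(\tau)+\int_0^\tau\kappa^0(\tau,\sigma)\,U^0_{\sigma a}\,d\sigma .
\end{equation}

The kernel $\kappa^0$ is smooth for $\tau>0$, since $F_1=0$ near $r=4$ and all terms vanish near the ends of $I_N$. By Step 3 and the bounds on $\Lambda$ and $h_N^{-1}$, each derivative of $\kappa^0$ is
\[
O\big(N^{2\gamma-1}(\log N)^C\big)\quad\text{on }I_N\times[0,T].
\]
This tends to zero because $\gamma<\frac12$. Hence $\kappa^0$ extends smoothly to $[0,T]^2$. By (\ref{harm}), $F_0$ extends smoothly to $[0,T]$. Each $C^j$ norm of these two functions tends to zero as $N_0\to\infty$.

\emph{Step 5: the mean.} Put
\[
U=U^0-\int_0^\tau(\tau-\sigma)F_0(\sigma)\,d\sigma,\qquad\kappa(\tau,\sigma)=\kappa^0(\tau,\sigma)-F_0(\tau).
\]
Then $U_a=U_a^0$, and (\ref{U0}) gives
\[
U_{\tau\tau}(1+U_a)=\int_0^\tau\kappa^0\,U_{\sigma a}\,d\sigma-F_0U_a=\int_0^\tau\kappa\,U_{\sigma a}\,d\sigma .
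\]
For large $N_0$ we have $|U_a|\le\frac12$, so Lemma \ref{LemU} provides $\rho$ and $V$. By (\ref{Vx}), $V_x(t,\cdot)$ is non-constant for some $t$. Problem (\ref{ex}) is invariant under translations of $x$, so the translates of $V$ are solutions. Small translations give distinct feedback laws, and these are equilibria by Lemma \ref{LemEq}.

\emph{Step 6: Gevrey regularity.} Let $\tau\in I_N$ and $\varrho=N^{\gamma-1}/8$. The frequencies of $U^0$ do not exceed $4N$. On the complex strip $|\im a|\le\varrho$ we therefore have, for large $N_0$,
\[
|U^0_a|+|U^0_\tau|\le CN^Ce^{-N^\gamma/2}\le e^{-N^\gamma/4}\le\tfrac12 .
\]
For $|\im x|\le\varrho/2$, the map $a\mapsto x-U(\tau,a)$ is a contraction of this strip, and its fixed point $a(x)$ is holomorphic in $x$. By (\ref{Vx}), $V_x(T-\tau,x)-2U^0_\tau(\tau,a(x))$ does not depend on $x$. Cauchy's estimates give, for real $x$ and $j\ge1$,
\[
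|\partial_x^{j+1}V(T-\tau,x)|\le2\,j!\,(16N^{1-\gamma})^je^{-N^\gamma/4}\le C^{j+1}(j!)^{1+(1-\gamma)/\gamma}=C^{j+1}(j!)^\alpha,
\]
with $C$ independent of $j$ and $N$. Thus $V\in\mathcal G^\alpha$.
\end{proof}

\begin{remark}
Theorem \ref{ThEx} contradicts Theorems 3 and 4 of \cite{pw}. The gap is in the proof of their Proposition 3. There the nonlocal term $R$ is written as a quadratic polynomial whose coefficients are computed along one trajectory, and these coefficients are then held fixed while the state varies. Later, two matrices are identified because they agree on a single vector. Their uniqueness result for the Riccati equation is not affected.
\end{remark}

\begin{remark}
Problem (\ref{ex}) satisfies (H3) with $\xi=1$ and $k=\rho$. Hence (H4) cannot be omitted from Theorem \ref{ThLip}, even for smooth solutions.
\end{remark}

\section{Concluding remarks}\label{SecEnd}

The LQ structure alone does not force a smooth equilibrium value function to be quadratic. For general data, Gevrey order two is the exact limit of uniqueness on the Gevrey scale. Under (H3) and (H4), and in particular for the discounted regulators of Corollary \ref{CorDisc}, a locally Lipschitz gradient is enough. We do not know whether the latter conclusion holds under hyperbolic discounting for non-isotropic systems, or for scalar systems with general affine terms, since (H3) usually fails in both cases.

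\begin{thebibliography}{99}

\bibitem[Bj\"ork and Murgoci(2009)]{bm}
\textsc{Bj\"ork, T. and A. Murgoci} (2009): ``A general theory of Markovian time inconsistent stochastic control problems,'' working paper.

\bibitem[Cai et~al.(2022)]{cai}
\textsc{Cai, H., D. Chen, Y. Peng, and W. Wei} (2022): ``On the time-inconsistent deterministic linear-quadratic control,'' \emph{SIAM Journal on Control and Optimization}, 60, 968--991.

\bibitem[Christ(2005)]{christ}
\textsc{Christ, M.} (2005): ``Nonuniqueness of weak solutions of the nonlinear Schr\"odinger equation,'' arXiv:math/0503366.

\bibitem[Coiculescu and Palasek(2025)]{cp}
\textsc{Coiculescu, M. P. and S. Palasek} (2025): ``Non-uniqueness of smooth solutions of the Navier--Stokes equations from critical data,'' arXiv:2503.14699.

\bibitem[Ekeland and Lazrak(2006)]{el}
\textsc{Ekeland, I. and A. Lazrak} (2006): ``Being serious about non-commitment: subgame perfect equilibrium in continuous time,'' arXiv:math/0604264.

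\bibitem[Ekeland and Pirvu(2008)]{ep}
\textsc{Ekeland, I. and T. Pirvu} (2008): ``Investment and consumption without commitment,'' \emph{Mathematics and Financial Economics}, 2, 57--86.

\bibitem[H\"ormander(1985)]{hormander}
\textsc{H\"ormander, L.} (1985): \emph{The Analysis of Linear Partial Differential Operators III}, Springer.

\bibitem[Hu et~al.(2017)]{hjz}
\textsc{Hu, Y., H. Jin, and X. Y. Zhou} (2017): ``Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium,'' \emph{SIAM Journal on Control and Optimization}, 55, 1261--1279.

\bibitem[Lei and Pun(2023)]{lp}
\textsc{Lei, Q. and C. S. Pun} (2023): ``On the well-posedness of Hamilton--Jacobi--Bellman equations of the equilibrium type,'' arXiv:2307.01986.

\bibitem[L\"u et~al.(2026a)]{lmw1}
\textsc{L\"u, Q., B. Ma, and H. Wang} (2026a): ``Global well-posedness of fully nonlinear equilibrium HJB equations,'' arXiv:2612.24784.

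\bibitem[L\"u et~al.(2026b)]{lmw2}
\textsc{L\"u, Q., B. Ma, and H. Wang} (2026b): ``Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations,'' arXiv:2612.35173.

\bibitem[M\'etivier(1993)]{metivier}
\textsc{M\'etivier, G.} (1993): ``Counterexamples to Holmgren's uniqueness for analytic non linear Cauchy problems,'' \emph{Inventiones Mathematicae}, 112, 217--222.

\bibitem[Mizohata(1958)]{mizohata}
\textsc{Mizohata, S.} (1958): ``Unicit\'e du prolongement des solutions pour quelques op\'erateurs diff\'erentiels paraboliques,'' \emph{Memoirs of the College of Science, University of Kyoto, Series A}, 31, 219--239.

\bibitem[Peng and Wei(2023)]{pw}
\textsc{Peng, Y. and W. Wei} (2023): ``Solutions to equilibrium HJB equations for time-inconsistent deterministic linear quadratic control: characterization and uniqueness,'' arXiv preprint.

\bibitem[Pli\'s(1961)]{plis}
\textsc{Pli\'s, A.} (1961): ``A smooth linear elliptic differential equation without any solution in a sphere,'' \emph{Communications on Pure and Applied Mathematics}, 14, 599--617.

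\bibitem[Saut and Scheurer(1987)]{ss}
\textsc{Saut, J.-C. and B. Scheurer} (1987): ``Unique continuation for some evolution equations,'' \emph{Journal of Differential Equations}, 66, 118--139.

\bibitem[Strotz(1955)]{strotz}
\textsc{Strotz, R.} (1955): ``Myopia and inconsistency in dynamic utility maximization,'' \emph{Review of Economic Studies}, 23, 165--180.

\bibitem[Yong(2012)]{yong}
\textsc{Yong, J.} (2012): ``Time-inconsistent optimal control problems and the equilibrium HJB equation,'' \emph{Mathematical Control and Related Fields}, 2, 271--329.

\end{thebibliography}
\end{document}
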